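\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dv}{div}
\newcommand{\Sy}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\U}{\mathcal U}

\title{The exact range of limit loads and factors of safety in nonassociated Mohr--Coulomb plasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability of a soil whose dilatancy angle $\psi$ is smaller than its friction angle $\phi$ is commonly assessed through an associated model with Davis' reduced strength. Radenkovic's theorems of 1961 only place the limit load between those of two associated materials with friction angles $\psi$ and $\phi$. We prove that this whole interval is filled. The result concerns the static elasto-plastic problem in any bounded Lipschitz domain in 2D or 3D, for all $0<\psi<\phi<\pi/2$. Every load inside the interval admits exact $H^1$ solutions with arbitrarily large displacements, once the cohesion may be increased by an arbitrarily small amount in $L^2$. In shear strength reduction, the critical factors range from $\lambda^*\tan\psi/\tan\phi$ to the associated factor $\lambda^*$. Davis' value is an interior point and hence is not a lower bound. The proof computes the relaxation of the flow rule and realizes it by convex integration. For uniaxial compression and for the infinite slope, the cohesion need not be changed at all.
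\end{abstract}

\section{Introduction}

The \textit{factor of safety} (FoS) of a slope or a foundation is usually computed from the Mohr--Coulomb (MC) model, by the \textit{limit load} method or by \textit{shear strength reduction} (SSR). Sysala et al.\ \cite{Source} placed both methods in a common convex framework. There, a single number separates the parameters for which the solution set is nonempty and bounded from those for which it is empty. An unbounded solution set can occur only at this number, which is also the limit of a continuation driven by the work of the external forces.

That framework needs an associated flow rule. As stressed at the end of \cite{Source}, most geotechnical models are nonassociated: the dilatancy angle $\psi$ is smaller than the friction angle $\phi$. The computed FoS may then be nonunique and strongly mesh dependent \cite{TSS,SHMT}. The standard remedy, due to Davis \cite{Davis}, is an associated model with the same apex and the friction angle $\phi_D$ given by
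\begin{equation}\label{davis}
\tan\phi_D=\frac{\sin\phi\cos\psi}{1-\sin\phi\sin\psi}.
\end{equation}
This formula describes the traction on a single shear band \cite{Vermeer,DD}. It underlies the numerical methods of \cite{TSS,SHMT}; see also \cite{KKLS}.

To our knowledge, the best rigorous estimates for a general body are still those of Radenkovic \cite{Rad}; see also \cite{Palmer}. They confine the limit load to an interval $[t_-,t_+]$, whose ends belong to the associated materials with friction angles $\psi$ and $\phi$. This interval is wide, and Davis' value typically lies near its upper end. Softening by shear bands is studied in \cite{Vermeer,SdB}, and a variational model problem for soils is relaxed in \cite{BDHJ}. The existence results of \cite{BFM,FM} use a mollified stress constraint. None of these works determines which loads in $[t_-,t_+]$ can cause collapse.

We answer this question in three steps.

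First, we find the macroscopic states that fine-scale solutions of the nonassociated equations can produce (Theorem \ref{exact} and Corollary \ref{relax}). The flow rule relaxes to one cone constraint and one inequality.

Second, we prove the main result, Theorem \ref{main}. It states that the single threshold of \cite{Source} splits in two. Solutions exist up to $t_+$. They form a bounded set below $t_-$, and an unbounded set \emph{at every load in $(t_-,t_+]$}. Since perfectly plastic problems need not have $H^1$ solutions even in the associated case \cite{Temam}, we allow a nonnegative perturbation of the cohesion with arbitrarily small $L^2$ norm. All equations hold exactly, and the soil is nowhere weakened.

Third, we deduce that the critical SSR factors fill the interval $(\lambda^*\tan\psi/\tan\phi,\lambda^*)$, where $\lambda^*$ is the associated FoS. For $\phi=30^\circ$ and $\psi=10^\circ$, Davis' FoS is about three times the lower end.

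The tools come from the theory of differential inclusions: wave cones \cite{Tartar}, laminates and convex integration \cite{MS,Kirchheim}, and relaxation in stress--strain space \cite{CMO}. The specific ingredient is a hierarchy of nested shear bands that alternate between the two characteristic planes of one plastic strain.

Section \ref{s2} introduces the problem and recalls Radenkovic's argument. The nested bands are built in Section \ref{s3} and turned into exact solutions in Section \ref{s4}. Section \ref{s5} contains the main theorem. Section \ref{s6} treats the SSR method and two examples, and Section \ref{s7} concludes.

\section{The nonassociated problem and key assumptions}\label{s2}

Let $d\in\{2,3\}$ and let $\Sy$ be the space of symmetric $d\times d$ tensors. We write $a\odot n=\frac12(a\otimes n+n\otimes a)$, $Eu$ for the symmetric gradient, and $p=p^+-p^-$ for the spectral decomposition into positive and negative parts. Coordinates are given for $d=3$; for $d=2$ the second coordinate is deleted. We assume the following.
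\begin{itemize}
\item[$(\mathcal A_1)$] $\Omega\subset\R^d$ is a bounded Lipschitz domain. $V$ is a closed subspace of $H^1(\Omega;\R^d)$ that contains $H^1_0(\Omega;\R^d)$ and no nonzero infinitesimal rigid motion. Thus Korn's inequality holds in $V$.
\item[$(\mathcal A_2)$] $b(v)=\int_\Omega f\cdot v+\int_{\partial\Omega}f_N\cdot v$ with $f\in L^\infty$ and $f_N\in L^2$.
\item[$(\mathcal A_3)$] The cohesion $c>0$, the angles $0<\psi<\phi<\pi/2$ and the symmetric positive definite compliance $A\colon\Sy\to\Sy$ are constant.
\end{itemize}

For $0<\theta<\pi/2$ put $k_\theta=(1+\sin\theta)/(1-\sin\theta)$ and
\[
K_\theta=\{s\in\Sy:\ s_{\max}\le k_\theta s_{\min}\},\qquad
C_\theta=\{p\in\Sy:\ \tr p^+\ge k_\theta\tr p^-\},
\]
where $s_{\min}$ and $s_{\max}$ are the extreme eigenvalues. These closed convex cones are dual to each other. Nonzero elements of $K_\theta$ are positive definite, and $\tr p\ge|p|\sin\theta$ in $C_\theta$. If $\theta<\theta'$, then $K_\theta\setminus\{0\}\subset\Int K_{\theta'}$ and $C_{\theta'}\setminus\{0\}\subset\Int C_\theta$.

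Set $H=c\cot\phi$ and measure the stress $\sigma$ from the apex by $s=HI-\sigma$. The MC criterion then reads $s\in K_\phi$. A pair $z=(s,p)$, where $p$ is the plastic strain, is called a \emph{state}. The flow rule, in the subdifferential form of \cite{SCL}, requires $z$ to lie in the closed set $\G$ consisting of
\begin{itemize}
\item the states $(s,0)$ with $s\in K_\phi$;
\item the states $(s,\gamma(k_\psi P-Q))$ with $s\in\partial K_\phi$ and $\gamma>0$, where $P,Q$ are positive semidefinite, have trace one, and have ranges in the eigenspaces of $s_{\min}$ and $s_{\max}$, respectively.
\end{itemize}
In the second case $s:p=\gamma(k_\psi-k_\phi)s_{\min}$. We have $\{0\}\times C_\psi\subset\G\subset\mathcal H$, where
\begin{align*}
\mathcal H&=\{(s,p):\ s\in K_\phi,\ p\in C_\psi,\ s:p\le0\}.
\intertext{We shall also use the open set}
\U&=\{(s,p):\ s\in\Int K_\phi,\ p\in\Int C_\psi,\ s:p<0\},
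\end{align*}
which is convex in $s$ and in $p$ separately, and is disjoint from $\G$.

For $t\ge0$, let $\Sigma_t$ be the set of $\sigma\in L^2(\Omega;\Sy)$ with $\int_\Omega\sigma:Ev=t\,b(v)$ for all $v\in V$. Given $0\le h\in L^2(\Omega)$, the static problem with cohesion $c+h\tan\phi$ is
\[
(\mathcal P_t^h)\qquad\text{find }u\in V,\ \sigma\in\Sigma_t:\qquad
(s,p):=\big((H+h)I-\sigma,\ Eu-A\sigma\big)\in\G\quad\text{a.e. in }\Omega.
\]
For $h=0$ and $\psi=\phi$, this is the problem of \cite[Section 6]{Source}. We denote by $\mathcal S_t^\epsilon$ the set of all $(u,\sigma)$ that solve $(\mathcal P_t^h)$ for some $h\ge0$ with $\|h\|_{L^2}\le\epsilon$.

The associated material with apex $HI$ and friction angle $\theta$ has the static and kinematic limit loads
\begin{align*}
t_{\rm s}(\theta)&=\sup\{t\ge0:\ HI-\tau\in K_\theta\text{ a.e. for some }\tau\in\Sigma_t\},\\
t_{\rm k}(\theta)&=\inf\Big\{H\int_\Omega\dv v:\ v\in V,\ Ev\in C_\theta\text{ a.e.},\ b(v)=1\Big\}.
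\end{align*}
They satisfy $t_{\rm s}\le t_{\rm k}\le+\infty$. Radenkovic's bounds are
\[
t_-=t_{\rm s}(\psi),\qquad t_+=t_{\rm k}(\phi).
\]
His argument takes the following form here. We write $\|\sigma\|_A^2=\int_\Omega A\sigma:\sigma$.

\begin{lemma}\label{bounds}
If $t<t_-$, then $b(u)$, $\|\sigma\|_{L^2}$ and $\|p\|_{L^1}$ are bounded uniformly over all $h\ge0$ and all solutions of $(\mathcal P_t^h)$. If $t>t_+$, then $\mathcal S_t^\epsilon=\emptyset$ for small $\epsilon$.
\end{lemma}

\begin{proof}
From $\sigma\in\Sigma_t$ and $s:p\le0$ we get
\begin{equation}\label{energy}
t\,b(u)=\int_\Omega\sigma:(A\sigma+p)\ge\|\sigma\|_A^2+\int_\Omega(H+h)\tr p.
\end{equation}
If $t<t_-$, take $t_1>t$ and $\tau\in\Sigma_{t_1}$ with $HI-\tau\in K_\psi$. Since $p\in C_\psi$, we have $\tau:p\le H\tr p$. Hence
\[
t_1b(u)\le\tfrac14\|\tau\|_A^2+\|\sigma\|_A^2+H\int_\Omega\tr p\le\tfrac14\|\tau\|_A^2+t\,b(u).
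\]
This bounds $b(u)$, and \eqref{energy} bounds the other two quantities.

If $t>t_+$, take $v$ admissible for $t_{\rm k}(\phi)$ with $H\int\dv v<t$. Any solution gives $t=\int\sigma:Ev\le\int(H+h)\dv v$. So $\|h\|_{L^2}$ has a positive lower bound.
\end{proof}

\begin{remark}
(Mechanical interpretation.) The lemma also holds for $\psi=\phi$. The additional cohesion therefore cannot by itself make a body collapse below the associated static limit load.
\end{remark}

\section{Nested shear bands}\label{s3}

In Sections \ref{s3} and \ref{s4}, $A$ is an arbitrary linear map on $\Sy$, with operator norm $|A|$. This includes the rigid-plastic case $A=0$. The jumps of $(s,p)$ across a plane with normal $m\ne0$ that respect equilibrium and compatibility form the space
\[
\Lambda_{A,m}=\{(\tau,\ a\odot m+A\tau):\ \tau\in\Sy,\ \tau m=0,\ a\in\R^d\}.
\]
Its dimension is $\dim\Sy$. To \emph{split} an atom $z$ of a probability measure is to replace it by two atoms $z_1,z_2$ with the same total mass and with barycentre $z$. We require that $z_1-z_2\in\Lambda_{A,m}$ for some $m$, and that $[z_1,z_2]\subset\U$. A \emph{laminate from} $z\in\U$ is a measure $\nu$ obtained from the Dirac mass at $z$ by finitely many splittings. We write $\Var\nu=\int|z'-z|^2d\nu(z')$.

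The sets $\U$ and $\G$ are invariant under the maps
\begin{equation}\label{sym}
(s,p)\mapsto(\alpha RsR^\top,\beta RpR^\top),\qquad\alpha,\beta>0,\quad R\text{ orthogonal}.
\end{equation}
Such a map takes $\Lambda_{A',m}$ onto $\Lambda_{A,Rm}$, where $A'\tau=\frac\alpha\beta R^\top A(R\tau R^\top)R$. Thus it takes laminates for $A'$ to laminates for $A$, and $|A'|=\frac\alpha\beta|A|$. For $z=(s,p)\in\U$ and $M\ge1$ we put
\[
\hat z=\Big(\frac s{|s|},\frac p{|p|}\Big),\qquad k(p)=\frac{\tr p^+}{\tr p^-}\in(k_\psi,\infty),\qquad W_M(z)=|p|\,(|p|+M|s|).
\]
A \emph{slip} is a tensor $a\odot n$ with linearly independent $a,n$. Equivalently, it has exactly one positive and one negative eigenvalue.

\subsection{Elementary splittings}

The first lemma reduces the plastic strain to slips without changing the stress. Its first step is the rank-one decomposition of Sturm and Zhang \cite{SZ}.

\begin{lemma}\label{slips}
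Let $(s,p)\in\U$ and $k_\psi<k\le k(p)$. There is a laminate from $(s,p)$ whose atoms are states $(s,q)$, where $q$ is a slip with $k(q)=k$, $\tr q=\tr p$ and $s:q=s:p$.
\end{lemma}

\begin{proof}
Both $p^+$ and $p^-$ are nonzero. If $p$ is not a slip, one of them has rank two; write it as $P=x\otimes x+y\otimes y$. With $s'=s-(s:P/\tr P)I$ we have $x\cdot s'x+y\cdot s'y=0$. The substitution $(x,y)\mapsto(x\cos\omega+y\sin\omega,\,y\cos\omega-x\sin\omega)$ preserves $P$. By the intermediate value theorem we may therefore assume $x\cdot s'x=y\cdot s'y=0$. Then $P$ is a convex combination of $(\tr P)\,x\otimes x/|x|^2$ and $(\tr P)\,y\otimes y/|y|^2$. Both tensors have the same trace and the same product with $s$ as $P$, and their difference is a slip. Replacing $P$ by them splits $p$ into two slips $q$ with $k(q)=k(p)$.

In the range of such a $q$, which is a plane, choose a nonzero traceless symmetric tensor $D$ with $s:D=0$. It is a slip. Along the line $q+\omega D$, the trace and the negative product with $s$ are constant. So the line consists of slips, and $k(q+\omega D)\to1$ as $\omega\to\pm\infty$. If $k<k(q)$, split $q$ between two points of the line where the ratio equals $k$. All segments lie in $\U$ by convexity in $p$.
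\end{proof}

The next splitting concentrates the plastic strain in half of the volume and changes the stress there. The other half is left almost elastic.

\begin{lemma}\label{move}
Let $q_0=a\odot n$ be a slip, let $\tau n=0$ or $\tau a=0$, and let $(s_0\pm\tau,q_0)\in\U$. For every $\delta>0$ there is $\eta>0$ with the following property. If $|z-(s_0,q_0)|<\eta$, $|A|<\eta$ and $0<\epsilon<\eta$, then there is a laminate from $z$ each of whose atoms either lies within $\delta$ of $(s_0+\tau,2q_0)$ or equals $(s',\epsilon q_0)$ with $|s'-(s_0-\tau)|<\delta$.
\end{lemma}

\begin{proof}
By symmetry we may assume $\tau n=0$ and $|n|=1$. For a unit vector $m$ put $\tau_m=(I-m\otimes m)\tau(I-m\otimes m)$. Let $d=3$, and let $w_+,w_0,w_-$ be unit eigenvectors of $q_0$ for its positive, zero and negative eigenvalue. Consider the equation
\begin{equation}\label{ift}
p=a'\odot m+\rho\,w_0\otimes w_0+A\tau_m+\epsilon q_0
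\end{equation}
for the six unknowns $(a',m,\rho)$. At $(a,n,0)$ and $A=0$, the derivative of the right-hand side has the range $\R^3\odot n+a\odot\R^3+\R\,w_0\otimes w_0=\Sy$. Hence \eqref{ift} defines $a',m,\rho$ as smooth functions of $(p,A,\epsilon)$ near $(q_0,0,0)$.

For $A=0$ and $\epsilon=0$ we have $\det p=-\frac\rho4(w_0\cdot(a'\times m))^2$. Moreover, for $\omega\ne0$,
\[
\det(q_0+\omega\,w_+\odot w_0)>0>\det(q_0+\omega\,w_-\odot w_0).
\]
Fix a small $\omega>0$, and let $z=(s,p)$. If $\eta$ is small enough, then $\rho<0$ at $p\pm\omega\,w_+\odot w_0$ and $\rho>0$ at $p\pm\omega\,w_-\odot w_0$. So either $\rho=0$ at $p$, or we can split $z$ along one of these two directions into states $(s,p')$ with $\rho=0$ and $|p'-p|\le\omega$. For $d=2$, the equation \eqref{ift} is solvable without the term with $\rho$, and this splitting is not needed.

Now split each state $(s,p')$ with $\rho=0$ equally into
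\[
(s-\tau_m,\ \epsilon q_0)\qquad\text{and}\qquad(s+\tau_m,\ 2p'-\epsilon q_0).
\]
Their difference is $2(\tau_m,a'\odot m+A\tau_m)\in\Lambda_{A,m}$. On the segment between them, the first component is close to $[s_0-\tau,s_0+\tau]$, and the second is a positive multiple of a tensor close to $q_0$. For small $\omega$ and $\eta$, the segment therefore lies in $\U$ and the atoms are as stated.
\end{proof}

\subsection{Reaching the flow rule}

A \emph{chute} is a continuous map $\pi\colon\mathcal N\to\G$ on an open set $\mathcal N\subset\U$ with the following properties for each $z\in\mathcal N$: the difference $z-\pi(z)$ lies in some $\Lambda_{A,m}$, the segment $(\pi(z),z]$ lies in $\mathcal N$, and $\pi$ is constant on this segment. A \emph{landing} of $z$ is a triple $(g,y,r)$ such that $g=\pi(z)$ for some chute, $0<r<1$, and
\[
z=g+r(y-g),\qquad[z,y]\subset\U.
\]
So $z$ is a mixture of an exact state $g$ and a remainder $y$ of volume fraction $r$. The maps \eqref{sym} take landings for $A'$ to landings for $A$.

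We work near one state $g_*=(s_*,q_*)\in\G$, namely
\[
s_*=\diag\big(k_\phi,\sqrt{k_\phi},1\big),\qquad q_*=\diag(-1,0,k_\psi)=a\odot n.
\]
Here and in the rest of this section,
\[
a=(-1,0,\sqrt{k_\psi}),\qquad n=(1,0,\sqrt{k_\psi}),\qquad\xi=(\sqrt{k_\psi},0,-1)\perp n.
\]
Put $\zeta=(\xi\otimes\xi,n\otimes n)$ and $g_\kappa=g_*+\kappa\zeta$. The second component of $g_\kappa$ is the slip $q_\kappa=(a+\kappa n)\odot n$, and $k(q_\kappa)\to k_\psi$ as $\kappa\to0$. The derivative of $k_\phi s_{\min}-s_{\max}$ at $s_*$ in the direction $\xi\otimes\xi$ is $k_\phi-k_\psi>0$. Also $n\otimes n\in\Int C_\psi$ and $s_*:q_*<0$. Hence $g_\kappa\in\U$ for small $\kappa>0$.

\begin{lemma}\label{land}
There are a compact set $Y\subset\U$ and $\varrho>0$ such that the following holds for every small $\kappa>0$. If $(z,A)$ is close enough to $(g_\kappa,0)$, then $z$ has a landing $(g,y,\kappa/\varrho)$ with $y\in Y$ and $|g-g_*|\le1$.
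\end{lemma}

\begin{proof}
Near $g_*$ the eigenvalues of $s$ are simple, so $\G$ is a smooth manifold of dimension $\dim\Sy$. Its tangent vectors $(\dot s,\dot p)$ at $g_*$ satisfy
\[
\dot s_{11}=k_\phi\dot s_{33},\qquad\dot p_{22}=0,\qquad\dot p_{33}=-k_\psi\dot p_{11},\qquad\dot s_{ij}=-c_{ij}\dot p_{ij}\quad(i\ne j).
\]
The last relation expresses coaxiality. The constants $c_{ij}$ are positive because the eigenvalues of $s_*$ and $q_*$ are oppositely ordered.

Take $m=(1,1,0)$, and suppose that a tangent vector satisfies $\dot sm=0$ and $\dot p=a'\odot m$. Then $\dot p_{33}=0$, so $\dot p_{11}=\dot p_{22}=0$ and $a'_1=a'_2=0$. Hence $\dot p_{12}=\dot s_{12}=0$. Now $\dot sm=0$ gives $\dot s_{11}=\dot s_{22}=0$, whence $\dot s_{33}=0$, and $(c_{13}+c_{23})a'_3=0$. So the vector vanishes. For $d=2$, the same conclusion follows at once from $\dot s_{11}=\dot s_{13}=\dot p_{33}=0$. Thus $\Lambda_{0,m}$ is a complement of the tangent space.

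The implicit function theorem gives an open ball $B$ about $g_*$, of radius at most one, and a smooth map $(z,A)\mapsto\pi_A(z)\in\G$, defined for $z\in B$ and small $A$. It satisfies $z-\pi_A(z)\in\Lambda_{A,m}$, and $\pi_A(z)=g$ whenever $g\in\G\cap B$ and $z-g\in\Lambda_{A,m}$. We choose $B$ so small that $s:p<0$ in it. Then $\U\cap B$ is convex and its closure contains $\G\cap B$. Therefore $\pi_A$ is a chute on $\{z\in\U\cap B:\pi_A(z)\in B\}$.

We have $g_\kappa-\pi_0(g_\kappa)=\kappa\zeta'+O(\kappa^2)$, where $\zeta'-\zeta$ is tangent to $\G$. For small $\varrho>0$, the point $g_*+\varrho\zeta'$ is therefore the midpoint of a point of $\G\cap B$ and a point $g_{2\varrho}+o(\varrho)$. By convexity, $\U\cap B$ contains a ball about $g_{2\varrho}$ with radius proportional to $\varrho$. Hence $g_*+\varrho\zeta'\in\U\cap B$. Fix such a $\varrho$ and a closed ball $Y\subset\U\cap B$ centred at this point. Put
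\[
g=\pi_A(z),\qquad y=g+\frac\varrho\kappa(z-g).
\]
For $(z,A)=(g_\kappa,0)$ we get $y=g_*+\varrho\zeta'+O(\kappa)\in\Int Y$. By continuity, $y\in Y$ for nearby $(z,A)$ as well. Finally, $[z,y]\subset\U\cap B$ by convexity.
\end{proof}

Let $\mathcal Y$ be the union of the images of $Y$ under all maps \eqref{sym}. The set $\{\hat y:y\in\mathcal Y\}$ is compact in $\U$. We now combine the three lemmas. It is essential that $L$ below does not depend on $\chi$.

\begin{lemma}\label{transport}
Let $A$ be given and let $D\subset\U$ be compact. There is $L\ge1$ such that the following holds for every $\chi>0$ and all sufficiently large $M$. For each $z\in\U$ with $\hat z\in D$ there are a compact set $D'\subset\U$ and, for all small $\epsilon>0$, a laminate $\nu_\epsilon$ from $z$ with $\Var\nu_\epsilon\le LW_M(z)$. Each of its atoms either
\begin{itemize}
\item[(i)] equals $(s',\epsilon q')$ with $(s',q')\in D'$, or
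\item[(ii)] has a landing $(g,y,r)$ with $y\in\mathcal Y$.
\end{itemize}
Moreover,
\begin{equation}\label{small}
\int_{\rm(ii)}r\big(|y-g|^2+W_M(y)\big)\,d\nu_\epsilon\le\chi W_M(z).
\end{equation}
\end{lemma}

\begin{proof}
The constants $C$, and those implicit in $\asymp$, depend only on $D$, $\phi$ and $\psi$. Let $\kappa>0$ be small, and in particular let $k(q_\kappa)\le k(p)$ on $D$.

\emph{Step 1: concentration.} By Lemma \ref{slips}, we split $z=(s,p)$ into states $(s,q)$, where $q$ is a slip with $k(q)=k(q_\kappa)$. Write
\[
(s,q)=(\alpha Rs_0R^\top,\beta_0Rq_\kappa R^\top),\qquad\beta_0=\frac{\tr p}{\tr q_\kappa},\qquad\alpha\beta_0=\frac{s:p}{s_*:q_\kappa}.
\]
Then $\alpha\asymp|s|$, $\beta_0\asymp|p|$ and $s_0:q_\kappa=s_*:q_\kappa$. Also, $s_0$ lies in a compact convex set $S\subset\Int K_\phi$ that is independent of $z$ and $\kappa$. Put $\beta=\beta_0+M\alpha$, so that $\beta_0\beta\asymp W_M(z)$. Split $(s,q)$ into $(s,\epsilon q)$, which is of type (i), and $(s,\beta q/\beta_0)$. The atoms of the second kind have total mass at most $\beta_0/\beta$. By \eqref{sym}, it remains to build a laminate from $(s_0,q_\kappa)$ for a map $A'$ with $|A'|\le|A|/M$.

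\emph{Step 2: transport of the stress.} Fix $\kappa_1>0$ with $s_*+2\kappa_1\xi\otimes\xi\in\Int K_\phi$, and put $s_1=s_*+\kappa_1\xi\otimes\xi$. We may assume $s_1\in S$ and $\kappa<\kappa_1$. With $a_\kappa=a+\kappa n$, the tensor $\Delta=s_1-s_0$ satisfies $a_\kappa\cdot\Delta n=0$. Choose $n^*$ with $n^*\cdot n=1$, $n^*\cdot a_\kappa=0$ and $|n^*|\le C$, and set
\[
\tau''=2(\Delta n)\odot n^*-(n\cdot\Delta n)\,n^*\otimes n^*,\qquad\tau'=\Delta-\tau''.
\]
Then $\tau'n=0$, $\tau''a_\kappa=0$ and $|\tau'|+|\tau''|\le C$. Go from $s_0$ to $s_1$ by $2J$ alternating steps $\tau'/J$ and $\tau''/J$. Then make one more step, $(\kappa-\kappa_1)\xi\otimes\xi$. No step changes the product with $q_\kappa$. We can fix $J\le C$ so that each step, taken forwards or backwards from its starting point, stays in $\Int K_\phi$.

Lemma \ref{move} applies to each step, and each application doubles the slip. The last state is
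\[
\big(s_*+\kappa\,\xi\otimes\xi,\ 2^{2J+1}q_\kappa\big),
\]
an image of $g_\kappa$ under \eqref{sym}. By Lemma \ref{land}, for small $A'$ all states near it have landings with $r=\kappa/\varrho$, $y\in\mathcal Y$ and $|g|+|y|\le C$. Choose the tolerances in Lemma \ref{move} successively, from the last step to the first. We obtain a laminate with atoms of types (i) and (ii), all of norm at most $C$. The construction works for all small $A'$ and $\epsilon$, and for all starting states near $(s_0,q_\kappa)$. The set $\{s_0\in S:s_0:q_\kappa=s_*:q_\kappa\}$ is compact, so one smallness condition on $A'$ serves all $s_0$. It holds when $M$ is large in terms of $D$, $\kappa$ and $A$.

\emph{Step 3: estimates.} Return to the original variables. The atoms from Step 2, and the points $g$ and $y$, have first components of norm at most $C\alpha$ and second components of norm at most $C\beta$. Since $\alpha\le M\alpha\le\beta$,
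\[
\Var\nu_\epsilon\le C|p|^2+C\frac{\beta_0}\beta\beta^2\le CW_M(z).
\]
In the same way, the integral in \eqref{small} is at most $C\kappa W_M(z)$. It remains to choose $\kappa\le\chi/C$.
\end{proof}

\begin{remark}
(Mechanical interpretation.) A band with the slip $a\odot n$ may be bounded by planes normal to $n$ or by planes normal to $a$. Such conjugate planes are familiar from double-sliding models \cite{dJ}. Formula \eqref{davis} results from one family of planes, across which the whole traction $sn$ is continuous. When the two families are nested repeatedly, only the scalar $a\cdot sn$ passes from the smallest scale to the largest. For a slip with ratio $k_\psi$, its sign expresses Coulomb's condition with the angle $\psi$.
\end{remark}

\section{Exact solutions and relaxation of the flow rule}\label{s4}

The remainders left by Lemma \ref{transport} must be split again, infinitely often. The next lemma gives a function that controls the total cost in $L^2$.

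\begin{lemma}\label{lyap}
There is an upper semicontinuous function $\Phi\colon\U\to(0,\infty)$ such that:
\begin{itemize}
\item[(a)] $\dist(z,\G)^2\le\Phi(z)$;
\item[(b)] for each compact $D\subset\U$ there is $C_D$ with $\Phi(z)\le C_D|z|^2$ whenever $\hat z\in D$;
\item[(c)] from each $z\in\U$ there is a laminate $\nu$ with $\Var\nu<2\Phi(z)$ and $\int\Phi\,d\nu<\frac12\Phi(z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Take compact sets $D_0\subset D_1\subset\dots\subset\U$ whose interiors cover $\U$, with $\hat y\in\Int D_0$ for all $y\in\mathcal Y$. Let $L_j$ be the constant of Lemma \ref{transport} for $D_j$. Let $M_j$ be admissible for $D_j$ and $\chi=1/(16L_0)$. We may take both sequences nondecreasing. Define
\begin{align*}
\Phi_1(z)&=\min\{L_jW_{M_j}(z):\ \hat z\in\Int D_j\},\\
\Phi(z)&=\min\Big\{\Phi_1(z),\ \inf r\big(|y-g|^2+\Phi_1(y)\big)\Big\},
\end{align*}
where the infimum runs over all landings of $z$. The function $\Phi_1$ is upper semicontinuous. For a fixed chute and a fixed $r$, the states that have a landing form an open set, on which $g$ and $y$ are continuous. So $\Phi$ is upper semicontinuous too. Property (b) is clear. Property (a) follows from $(s,0)\in\G$ and $|z-g|=r|y-g|$, and it implies $\Phi>0$.

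Apply Lemma \ref{transport} with the index $j$ that realizes $\Phi_1(z)$. On the atoms of type (i) we have $\Phi\le\Phi_1=O(\epsilon)$. Since $\Phi_1\le L_0W_{M_j}$ on $\mathcal Y$, the atoms of type (ii) contribute at most $L_0\chi W_{M_j}(z)\le\Phi_1(z)/16$ to $\int\Phi\,d\nu_\epsilon$. For small $\epsilon$ we thus get a laminate $\nu^z$ from $z$ with
\[
\Var\nu^z\le\Phi_1(z),\qquad\int\Phi\,d\nu^z\le\tfrac18\Phi_1(z).
\]
This proves (c) if $\Phi_1(z)<2\Phi(z)$.

Otherwise $z$ has a landing with $X:=r(|y-g|^2+\Phi_1(y))<2\Phi(z)$. Split $z$ into $y$, with mass at most $r$, and $z'=g+\frac r8(y-g)$. Then replace $y$ by $\nu^y$. Variances add under successive splittings, so the resulting laminate has $\Var\nu\le X$. The triple $(g,y,r/8)$ is a landing of $z'$. Hence $\int\Phi\,d\nu\le X/8+r\Phi_1(y)/8\le X/4<\frac12\Phi(z)$.
\end{proof}

A \emph{test field} on an open set is a field $(\tau,Ev+A\tau)$, where $v$ and $\tau$ are smooth and compactly supported, $\tau$ is symmetric, and $\dv\tau=0$. Laminates are realized by test fields in the usual way.

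\begin{lemma}\label{realize}
For each $z\in\U$ there is a test field $Z$ on the unit ball such that $z+Z$ takes values in a compact subset of $\U$ and
\[
\fint|Z|^2<2\Phi(z),\qquad\fint\Phi(z+Z)<\tfrac12\Phi(z).
\]
\end{lemma}

\begin{proof}
Consider one splitting $z=\alpha z_1+(1-\alpha)z_2$ with $z_1-z_2=(\tau_0,a\odot m+A\tau_0)$, $\tau_0m=0$ and $|m|=1$. Let $\omega_0$ be smooth and 1-periodic, with mean zero and values in $[-\alpha,1-\alpha]$. Let it equal $1-\alpha$ and $-\alpha$ on intervals of lengths close to $\alpha$ and $1-\alpha$. Let $\omega_1,\omega_2$ be periodic with $\omega_1'=\omega_0$ and $\omega_2'=\omega_1$. On a bounded open set, take a cut-off function $0\le\varphi\le1$ that equals one on an open subset of nearly full measure. Put
\begin{gather*}
v=j^{-1}\varphi\,\omega_1(jx\cdot m)\,a,\qquad G=\nabla^2\big(j^{-2}\varphi\,\omega_2(jx\cdot m)\big),\\
\tau=(m\cdot Gm)\,\tau_0-2(\tau_0Gm)\odot m+(\tau_0:G)\,m\otimes m.
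\end{gather*}
Since $G$ is a Hessian, $\dv\tau=0$. The test field equals $\varphi\,\omega_0(jx\cdot m)(z_1-z_2)+O(1/j)$, and the error vanishes in the open set where $\varphi=1$.

Repeat this construction on the open sets where the state is constant, following the splittings of the laminate $\nu$ from Lemma \ref{lyap}(c). The resulting state stays in a fixed compact neighbourhood in $\U$ of the splitting segments, where $\Phi$ is bounded. It equals each atom on a volume fraction arbitrarily close to the mass of that atom. Both strict inequalities follow.
\end{proof}

\begin{theorem}\label{exact}
Let $O\subset\R^d$ be bounded and open. Let $z_0\colon O\to\U$ be continuous and square integrable, with $\hat z_0$ ranging in a compact subset of $\U$. Then for every $\delta>0$ there are $v\in H_0^1(O;\R^d)$ and $\tau\in L^2(O;\Sy)$ such that $\|v\|_{L^2}\le\delta$, $\int_O\tau:Ew=0$ for all $w\in H^1(O;\R^d)$, and
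\[
z_0+(\tau,Ev+A\tau)\in\G\quad\text{a.e. in }O.
\]
\end{theorem}

\begin{proof}
Suppose that $z_k\colon O\to\U$ is continuous and $I_k=\int_O\Phi(z_k)<\infty$. By Lemma \ref{lyap}(b), this holds for $k=0$. Let $x$ be a Lebesgue point of $\Phi(z_k)$, and let $Z$ be the test field of Lemma \ref{realize} for $z_k(x)$. Then $Z_\rho=Z((\cdot-x)/\rho)$ is a test field on $B=B_\rho(x)$, and its displacement is $O(\rho)$. The state $z_k$ is continuous, and $\Phi$ is upper semicontinuous and locally bounded. By Fatou's lemma, for all small $\rho$ we have $z_k+Z_\rho\in\U$ and
\[
\int_B|Z_\rho|^2<2\int_B\Phi(z_k),\qquad\int_B\Phi(z_k+Z_\rho)<\frac12\int_B\Phi(z_k).
\]
By Vitali's theorem, finitely many disjoint balls of this kind carry at least half of $I_k$. Adding their test fields to $z_k$ gives a continuous $z_{k+1}\colon O\to\U$ with
\[
I_{k+1}\le\tfrac34I_k,\qquad\|z_{k+1}-z_k\|_{L^2}^2\le2I_k.
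\]
By using only small balls, we keep the $L^2$ norm of the added displacement below $2^{-k-1}\delta$.

The added stresses are thus summable in $L^2$. By Korn's inequality, the added displacements are summable in $H^1_0$. Finally, $\int_O\dist(z_k,\G)^2\le I_k\to0$, and $\G$ is closed.
\end{proof}

If $z_0$ is the state of a pair $(u,\sigma)$, then the new state is that of $(u+v,\sigma-\tau)$. This pair has the same boundary values and balances the same load.

\begin{corollary}\label{relax}
Let $A$ be positive semidefinite and let $O$ be a cube. Consider the constant states $z_0$ for which fields $v,\tau$ as in Theorem \ref{exact} exist. The closure of the set of these states is $\mathcal H$.
\end{corollary}

\begin{proof}
Such a state $z_0=(s_0,p_0)$ is the mean of a field $(s,p)$ with values in $\G$. So $s_0\in K_\phi$, $p_0\in C_\psi$ and $s_0:p_0=\fint s:p-\fint A\tau:\tau\le0$.

Conversely, all states of $\U\cup\G$ have the property. Let $(s,p)\in\mathcal H\setminus\G$, so that $s\ne0\ne p$. If $p\in\Int C_\psi$, replace $p$ by $p-\epsilon s$. Otherwise $p\notin C_\phi$, and we replace $s$ by $s+\epsilon s'$ with $s'\in K_\phi$ and $s':p<0$. In both cases the product becomes negative. Adding small positive multiples of $I$ to both components gives a state of $\U$.
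\end{proof}

\begin{remark}
(Mechanical interpretation.) The proof of Theorem \ref{exact} uses only elastic states and states on the smooth faces of the MC pyramid. The theorem therefore holds with $\G$ replaced by the closure of these states. It does not exploit the extra flow directions available at the edges and at the apex.
\end{remark}

\section{The range of limit loads}\label{s5}

We return to $(\mathcal A_1)$--$(\mathcal A_3)$. To apply Theorem \ref{exact} in a general body, we need an equilibrated state that is continuous, with values in $\U$, wherever it violates the flow rule. Section \ref{s51} obtains it from a monotone problem, and Section \ref{s52} selects the parameters.

\subsection{An auxiliary monotone problem}\label{s51}

\begin{lemma}\label{aux}
Let $t\ge0$, $\mu>0$ and $\psi<\theta<\theta'<\phi$. There are $u\in V$, $\sigma\in\Sigma_t$ and an open set $O\subset\Omega$ such that
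\[
p=Eu-A\sigma,\qquad h=\mu\tr p,\qquad s=(H+h)I-\sigma
\]
satisfy $s\in K_{\theta'}$, $p\in C_\theta$ and $s:p\le0$ a.e. Moreover, $(s,p)\in\G$ a.e. outside $O$, and $(s,p)$ satisfies the hypotheses of Theorem \ref{exact} in $O$.
\end{lemma}

\begin{proof}
\emph{Step 1: existence.} Choose a closed convex cone $K\supset K_\theta$ with $K\setminus\{0\}\subset\Int K_{\theta'}$ whose boundary is smooth away from $0$. Its dual cone $K^*$ lies in $C_\theta$. Let $B\tilde s=\tilde s-\delta(\tr\tilde s)I$, where $\delta>0$ is so small that $B$ is invertible and $BK\subset K_{\theta'}$. Consider the law
\begin{equation}\label{law}
e=A\sigma+p,\qquad\sigma=(H+\mu\tr p)I-B\tilde s,\qquad\tilde s\in K,\quad p\in K^*,\quad\tilde s:p=0.
\end{equation}
The first two equations give $\tilde s=B^{-1}(A^{-1}+\mu I\otimes I)p+B^{-1}(HI-A^{-1}e)$. For small $\delta$, the operator acting on $p$ has a positive definite symmetric part. So \eqref{law} is a strongly monotone variational inequality for $p$. It determines $p$, $\tilde s$ and $\sigma=:T(e)$ as Lipschitz functions of $e\in\Sy$.

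Let $\Delta$ denote differences between two solutions of \eqref{law}. Since $\Delta\tilde s:\Delta p\le0$, for small $\delta$ we have
\begin{align}
\Delta\sigma:\Delta e&\ge A\Delta\sigma:\Delta\sigma+\mu(\tr\Delta p)^2+\delta\tr\Delta\tilde s\,\tr\Delta p\notag\\
&\ge c_0\big(|\Delta\sigma|^2+|\Delta\tilde s|^2+(\tr\Delta p)^2\big)\label{mono}
\end{align}
with $c_0>0$. Thus $T$ is monotone. Comparing with the solution $\tilde s=p=0$ and using $|p|\sin\theta\le\tr p$, we get $T(e):e\ge c_1|e|^2-C$ with $c_1>0$. The Browder--Minty theorem gives $u\in V$ with $\sigma=T(Eu)\in\Sigma_t$.

Now $s=B\tilde s\in K_{\theta'}$, $p\in C_\theta$ and $s:p=-\delta\tr\tilde s\,\tr p\le-c_2|s||p|$ with $c_2>0$. Let $\mathcal O$ be the open set of strains $e$ for which $\tilde s\ne0\ne p$. Where $Eu\notin\mathcal O$, the state $(s,p)$ lies in $\G$. Where $Eu\in\mathcal O$, its normalization lies in a fixed compact subset of $\U$. Let $O$ be the set of points having a neighbourhood in which $Eu$ is continuous with values in $\mathcal O$. It remains to show that $O$ contains almost every point where $Eu\in\mathcal O$.

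\emph{Step 2: nondegeneracy in $\mathcal O$.} Let $N(\tilde s)$ be the inner normal of $K$, normalized to have trace one. Then $p=(\tr p)N(\tilde s)$ for $e\in\mathcal O$. The map $(\tilde s,\tr p)\mapsto e$ is a smooth bijection of $(\partial K\setminus\{0\})\times(0,\infty)$ onto $\mathcal O$ with a Lipschitz inverse. It is therefore a diffeomorphism, and $T$ is smooth in $\mathcal O$.

Let $e_1$ range in a compact subset of $\mathcal O$, and let $e_2\in\Sy$ be arbitrary. We claim that $|\Delta p|\le C(|\Delta\tilde s|+|\tr\Delta p|)$. This is clear if $p_2=0$. If $p_2\ne0$ and $|\Delta\tilde s|\le|\tilde s_1|/2$, it follows from the smoothness of $N$. If $|\Delta\tilde s|>|\tilde s_1|/2$, it follows from $|\Delta p|\le C(1+|\tr\Delta p|)$. With \eqref{mono} we obtain, for some $c_3>0$,
\begin{equation}\label{strong}
(T(e_2)-T(e_1)):(e_2-e_1)\ge c_3|e_2-e_1|^2.
\end{equation}

\emph{Step 3: partial regularity.} We use the blow-up method \cite{Evans}, localized near a nondegenerate value as in \cite{AG}. Let $x_0$ be an $L^2$ Lebesgue point of $Eu$ with value $e_0\in\mathcal O$. Let $Q\subset\mathcal O$ be a closed ball about $e_0$, and let $Q'\subset\mathcal O$ be a compact neighbourhood of $Q$. For an affine map $l$ with $El\in Q'$, test the equation with $\varphi^2(u-l)$, where $\varphi$ is a cut-off function. By \eqref{strong} and the Lipschitz continuity of $T$,
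\begin{equation}\label{cacc}
\fint_{B_\rho}|Eu-El|^2\le\frac C{\rho^2}\fint_{B_{2\rho}}|u-l|^2+C\rho^2\qquad\text{whenever }B_{2\rho}\subset\Omega.
\end{equation}
For $B_\rho(x)\subset\Omega$, let $e_{x,\rho}$ be the mean of $Eu$ over this ball, and put $X(x,\rho)^2=\rho+\fint_{B_\rho(x)}|Eu-e_{x,\rho}|^2$. We claim that there are $\gamma\in(0,\frac14)$ and $X_0>0$ such that
\begin{equation}\label{decay}
e_{x,\rho}\in Q,\quad X(x,\rho)\le X_0\qquad\Longrightarrow\qquad X(x,\gamma\rho)\le\tfrac12X(x,\rho).
\end{equation}

Suppose that, for a given $\gamma$, this fails along a sequence with $X_j=X(x_j,\rho_j)\to0$ and $e_j=e_{x_j,\rho_j}\to\bar e\in Q$. By Korn's inequality there are affine maps $l_j$ with $El_j=e_j$ such that
\[
u_j(y)=\frac{(u-l_j)(x_j+\rho_jy)}{\rho_jX_j}
\]
satisfies $\|u_j\|_{H^1(B_1)}\le C$. A subsequence converges to some $u_\infty$, weakly in $H^1$ and strongly in $L^2$. The fields $(T(e_j+X_jEu_j)-T(e_j))/X_j$ are bounded in $L^2$. Their differences from $DT(\bar e)Eu_j$ tend to zero in measure. Their divergences are $O(\rho_j/X_j)$, which tends to zero since $\rho_j\le X_j^2$. Hence $\dv(DT(\bar e)Eu_\infty)=0$. This system has constant coefficients and is elliptic by \eqref{strong}. So $|u_\infty(y)-l(y)|\le C|y|^2$ in $B_{1/2}$ for an affine map $l$. Applying \eqref{cacc} to $l_j+\rho_jX_j\,l((\cdot-x_j)/\rho_j)$ gives
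\[
\limsup_{j\to\infty}\frac{X(x_j,\gamma\rho_j)^2}{X_j^2}\le C\gamma^2+\gamma,
\]
with $C$ independent of $\gamma$. For small $\gamma$ this is a contradiction, and \eqref{decay} is proved.

Finally, choose $\rho$ so that $X(x,\rho)$ and $|e_{x,\rho}-e_0|$ are very small for all $x$ near $x_0$. Since $|e_{x,\gamma\rho}-e_{x,\rho}|\le\gamma^{-d/2}X(x,\rho)$, we can iterate \eqref{decay} while the means stay in $Q$. The continuous functions $x\mapsto e_{x,\gamma^j\rho}$ then converge uniformly near $x_0$, and their limit equals $Eu$ a.e. Thus $x_0\in O$.
\end{proof}

\subsection{The main result}\label{s52}

Fix $t\ge0$. On $L^2(\Omega;\Sy)\times L^2(\Omega)$ we use the Hilbert norm $\|(\tau,\eta)\|_\mu^2=\|\tau\|_A^2+\mu^{-1}\|\eta\|_{L^2}^2$. Define
\[
\mathcal E_\mu(\theta)=\inf\big\{\|(\tau,\eta)\|_\mu:\ \tau\in\Sigma_t,\ (H+\eta)I-\tau\in K_\theta\text{ a.e.}\big\}.
\]
This value is finite, because $\Sigma_t\ne\emptyset$ and we may take $\eta=C|\tau|$.

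\begin{lemma}\label{value}
The function $\mathcal E_\mu$ is nonincreasing and continuous on $[\psi,\phi]$. As $\mu\to0$, we have $\mathcal E_\mu(\psi)\to\infty$ if $t>t_-$, and $\sqrt\mu\,\mathcal E_\mu(\phi)\to0$ if $t\le t_+$.
\end{lemma}

\begin{proof}
Let $\psi\le\theta<\theta'\le\phi$. If $s\in K_{\theta'}$, then $s+\frac{k_{\theta'}-k_\theta}{k_\theta-1}|s|I\in K_\theta$. Hence
\[
\mathcal E_\mu(\theta')\le\mathcal E_\mu(\theta)\le\mathcal E_\mu(\theta')+C_\mu(\theta'-\theta)\big(1+\mathcal E_\mu(\theta')\big),
\]
which proves the first claim.

Suppose that $\mathcal E_\mu(\psi)$ is bounded along a sequence $\mu\to0$. Then there are admissible pairs with $\eta\to0$ and $\tau$ bounded in $L^2$. A weak limit $\tau\in\Sigma_t$ satisfies $HI-\tau\in K_\psi$, so $t\le t_-$.

Now let $t\le t_+$. Consider the convex set of all fields $\tau-HI+s$ with $\tau\in\Sigma_t$ and $s\in L^2(\Omega;K_\phi)$. If its closure does not contain $0$, there is $q\in L^2(\Omega;\Sy)$ with $\int q:(\tau-HI+s)>0$ for all such $\tau$ and $s$. Then $q\in C_\phi$ a.e. and $q\perp\Sigma_0$. Since $EV$ is closed, $q=Ev$ for some $v\in V$. Taking $s=0$ gives $t\,b(v)>H\int\dv v\ge0$, which contradicts $t\le t_+$.

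Hence $\dist(HI-\tau,K_\phi)$ can be made arbitrarily small in $L^2$ with $\tau\in\Sigma_t$. A fixed multiple of this distance is an admissible $\eta$. So $\limsup_{\mu\to0}\sqrt\mu\,\mathcal E_\mu(\phi)\le\|\eta\|_{L^2}$ is arbitrarily small.
\end{proof}

\begin{theorem}\label{main}
Let $(\mathcal A_1)$--$(\mathcal A_3)$ hold and let $0\le t<\infty$.
\begin{itemize}
\item[(a)] The set $\mathcal S_t^\epsilon$ is nonempty for every $\epsilon>0$ if and only if $t\le t_+$.
\item[(b)] If $t<t_-$, then $b(u)$, $\|\sigma\|_{L^2}$ and $\|Eu\|_{L^1}$ are bounded on $\mathcal S_t^\epsilon$, uniformly in $\epsilon$.
\item[(c)] If $t_-<t\le t_+$, then $\sup\{b(u):(u,\sigma)\in\mathcal S_t^\epsilon\}=+\infty$ for every $\epsilon>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{bounds} gives (b) and the necessity in (a). Let $t\le t_+$, $\epsilon>0$ and $R>0$. By Lemma \ref{value}, we can choose $\mu$ so that $\sqrt\mu\,(\mathcal E_\mu(\phi)+R+1)\le\epsilon$ and, if $t>t_-$, also $\mathcal E_\mu(\psi)>R$. By continuity there are angles $\psi<\theta<\theta'<\phi$ such that
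\[
\mathcal E_\mu(\theta)<\mathcal E_\mu(\phi)+R+1\qquad\text{and, if }t>t_-,\qquad\mathcal E_\mu(\theta')>R.
\]
Take $u,\sigma,h$ and $O$ from Lemma \ref{aux}. Let $(\tau,\eta)$ be admissible for $\mathcal E_\mu(\theta)$, and put $s'=(H+\eta)I-\tau$. Since $s':p\ge0\ge s:p$,
\[
0=\int_\Omega(\sigma-\tau):(A\sigma+p)\ge\int_\Omega A\sigma:(\sigma-\tau)+\frac1\mu\int_\Omega h(h-\eta).
\]
By the Cauchy--Schwarz inequality, $\|(\sigma,h)\|_\mu\le\|(\tau,\eta)\|_\mu$. The pair $(\sigma,h)$ is itself admissible for $\mathcal E_\mu(\theta')$. Therefore
\[
\mathcal E_\mu(\theta')\le\|(\sigma,h)\|_\mu\le\mathcal E_\mu(\theta).
\]
In particular $\|h\|_{L^2}\le\epsilon$, and $h\ge0$ because $p\in C_\theta$.

Keep $h$ fixed, apply Theorem \ref{exact} in $O$, and extend the resulting fields $v,\tau$ by zero. Then $(u+v,\sigma-\tau)$ solves $(\mathcal P_t^h)$, which proves (a).

Inequality \eqref{energy} also holds for $(u,\sigma)$, since it uses only equilibrium and $s:p\le0$. If $t>t_-$, it gives $t\,b(u)\ge\|(\sigma,h)\|_\mu^2>R^2$. The value $b(v)=\int f\cdot v$ can be made arbitrarily small, so we may assume $t\,b(u+v)>R^2$. As $R$ is arbitrary, (c) follows.
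\end{proof}

\begin{remark}
(Mechanical interpretation.) The work $b(u)$ is the control parameter of the indirect continuation in \cite{Source}. By (c), every load in $(t_-,t_+]$ occurs at arbitrarily large values of this parameter. By \eqref{energy}, the elastic strain of the normalized displacement $u/b(u)$ then tends to zero in $L^2$. By (a), a FoS defined through solvability alone does not depend on $\psi$.
\end{remark}

\section{Strength reduction and examples}\label{s6}

\subsection{The range of factors of safety}

The SSR method keeps $t=1$ and divides $c$, $\tan\phi$ and $\tan\psi$ by $\lambda>0$; see \cite[(2.1)]{SHMT}. Denote the reduced angles by $\phi_\lambda$ and $\psi_\lambda$. The apex $HI$ does not change. We say that $\lambda^*\in(0,\infty)$ is the \emph{associated FoS} if $t_{\rm s}(\phi_\lambda)>1$ for $\lambda<\lambda^*$ and $t_{\rm k}(\phi_\lambda)<1$ for $\lambda>\lambda^*$. This is the continuum form of the characterization in \cite[Section 5.3]{Source}.

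\begin{corollary}\label{ssr}
Suppose that the associated FoS $\lambda^*$ exists, and put
\[
\lambda_-=\lambda^*\,\frac{\tan\psi}{\tan\phi}.
\]
For the nonassociated material reduced by $\lambda$ and for all small $\epsilon>0$, the set $\mathcal S_1^\epsilon$ is
\begin{itemize}
\item nonempty, with bounded work, if $\lambda<\lambda_-$;
\item nonempty, with unbounded work, if $\lambda_-<\lambda<\lambda^*$;
\item empty if $\lambda>\lambda^*$.
\end{itemize}
\end{corollary}

\begin{proof}
We have $\psi_\lambda=\phi_{\lambda'}$ with $\lambda'=\lambda\lambda^*/\lambda_-$. So the reduced material has $t_-=t_{\rm s}(\phi_{\lambda'})$ and $t_+=t_{\rm k}(\phi_\lambda)$. Since $t_{\rm s}\le t_{\rm k}$, the three cases give $1<t_-\le t_+$, $t_-<1<t_+$ and $t_+<1$. Now apply Theorem \ref{main}.
\end{proof}

The angle \eqref{davis} satisfies $\phi_D<\phi$ and
\[
\tan\phi_D-\tan\psi=\frac{\sin\phi-\sin\psi}{\cos\psi\,(1-\sin\phi\sin\psi)}>0.
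\]
Hence Davis' FoS $\lambda^*\tan\phi_D/\tan\phi$, called Davis A in \cite{TSS,SHMT}, lies strictly between $\lambda_-$ and $\lambda^*$. The same holds for Davis B, which applies \eqref{davis} to the reduced angles. For $\phi=30^\circ$ and $\psi=10^\circ$, Davis A gives $0.934\lambda^*$, whereas $\lambda_-\approx0.305\lambda^*$. A slope with a Davis A factor of $3$ is then in the unbounded regime without any reduction.

\subsection{Examples with constant cohesion}

In the following examples Theorem \ref{exact} applies directly, and $h=0$.

\begin{example}
(Uniaxial compression.) Let $\Omega=(0,1)^d$, $V=\{v:v_i=0\text{ on }\{x_i=0\}\text{ for each }i\}$ and $b(v)=-\int_{\{x_1=1\}}v_1$, and let $A$ be isotropic. The stress $\sigma=\diag(-t,0,0)$ and the field $v=\diag(-1,0,k_\theta)x$ show that $t_{\rm s}(\theta)=t_{\rm k}(\theta)=H(k_\theta-1)$.

Let $t_-<t<t_+$, and choose $k$ with $k_\psi<k<1+t/H$. For $\omega>0$ put $p=\omega\diag(-1,0,k)$ and $u=(A\sigma+p)x$. Then $(HI-\sigma,p)\in\U$. Theorem \ref{exact} gives a solution of $(\mathcal P_t^0)$ with work at least $\omega$. So $\mathcal S_t^0$ is unbounded for every $t\in(t_-,t_+)$. For the angles above, $t_-\approx0.42H$ and $t_+=2H$, while Davis' value is about $1.81H$.
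\end{example}

\begin{example}
(Steady collapse of an infinite slope.) Let $\Omega=(0,1)^d$. Let $V$ consist of the fields that vanish at $x_3=0$ and are periodic in the other variables. Let $t=1$, $f_N=0$ and $f=\gamma(\sin\beta,0,-\cos\beta)$, where $\gamma>0$ and $0<\beta<\pi/2$. A \emph{collapse state}, in the classical rigid-plastic sense, is a pair $\sigma\in\Sigma_1$, $0\ne v\in V$ with $(HI-\sigma,Ev)\in\G$ a.e. Its stress is constant in time, so it also solves the elasto-plastic rate equations for any compliance. Define
\[
\tan\theta(x_3)=\frac{\gamma(1-x_3)\sin\beta}{H+\gamma(1-x_3)\cos\beta},\qquad\theta_0=\theta(0)=\max\theta.
\]
We claim that \emph{a collapse state exists if $\psi<\theta_0<\phi$, and that none exists if $\theta_0<\psi$ or $\theta_0>\phi$}. Davis' approximation puts the onset of collapse at $\theta_0=\phi_D$.

Let $s^0$ have the nonzero entries
\[
s^0_{22}=s^0_{33}=H+\gamma(1-x_3)\cos\beta,\qquad s^0_{13}=s^0_{31}=-s^0_{33}\tan\theta,\qquad s^0_{11}=s^0_{33}(1+2\tan^2\theta).
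\]
Then $HI-s^0\in\Sigma_1$ and $s^0_{\max}=k_{\theta(x_3)}s^0_{\min}>0$. For $0<\chi<\theta_0$ and small $\delta>0$, let $v^0=\min(x_3,\delta)(\cos\chi,0,\sin\chi)$. In the layer $O=\{0<x_3<\delta\}$, the tensor $Ev^0$ is a slip with ratio $k_\chi$, and
\[
s^0:Ev^0=s^0_{33}(\sin\chi-\tan\theta\cos\chi)
\]
is uniformly negative.

If $\psi<\theta_0<\phi$, take $\chi>\psi$. Theorem \ref{exact} with $A=0$ then gives a collapse state in which the soil above $O$ slides as a rigid block. If $\theta_0>\phi$, take $\chi=\phi$. Any admissible stress would give $0\le\int s:Ev^0=\int s^0:Ev^0<0$. If $\theta_0<\psi$, any collapse state would satisfy $\int s^0:Ev=\int s:Ev\le0$, with $s^0\in\Int K_\psi$ and $Ev\in C_\psi$. This forces $v=0$.
\end{example}

\section{Conclusion}\label{s7}

Three conclusions follow for the nonassociated MC model with positive dilatancy.
\begin{enumerate}
\item Radenkovic's bounds are optimal for every body and every load, in the sense of Theorem \ref{main}. The lower one is the threshold of boundedness, and the upper one is the threshold of solvability.
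\item The FoS is an interval. Both of its ends follow from one associated computation, so the convex methods of \cite{Source} suffice to find them.
\item Davis' approximation selects an interior point of this interval. A proof that it is safe would need information beyond equilibrium, compatibility and the flow rule.
\end{enumerate}

The results have limits. For a general body we have not removed the perturbation $h$, and we do not decide boundedness at $t=t_-$. The solutions are static or steady. We do not show that a continuous loading history leads to them from a stress-free state, nor that a particular numerical scheme converges to them. They also contain arbitrarily fine bands, so they describe the continuum model and need not describe a real soil. It remains open which part of the interval survives when an internal length, such as the grain size, limits the number of nested bands.

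\end{document}
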